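# The Cost of Projection in Off-Policy TD

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy Temporal Difference (TD) learning can be stabilized by reweighting its data. Kolter's TD-DO method projects the sampling distribution, in KL divergence, onto a convex set where the TD fixed point obeys an error bound. That bound involves the projected distribution, and it leaves open what can be promised in terms of the original one. In this paper we answer this question for the infinite-sample problem on finite irreducible chains, at a fixed discount factor $\gamma$.

Suppose that all sampling probabilities are at least $1/N$ and within a factor $1\pm\delta$ of stationary, where $0<\delta\le 1/2$ is fixed. Then the worst-case ratio of TD-DO's $L_2$ error to that of the best linear approximation is $\Theta(N)$. The lower bound uses two features, on instances where ordinary TD is optimal for small $\delta$. Reversing the KL divergence, as in the later POP-QL method, gives $e^{\Theta(N)}$. Both rates come from one pair of matching bounds, which covers every differentiable, strictly convex $f$-divergence and small relaxations of the constraint. None of these divergences gives a bounded ratio. On the positive side, TD-DO with a suitably relaxed constraint has $L_2$ error at most $5(1-\gamma)^{-3/2}$ times the best *uniform* approximation error, for every sampling distribution with full support.

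## 1 Introduction

TD learning with linear features is well understood when states are drawn from the stationary distribution of the chain: it converges, and its error is within a fixed factor of the best that the features allow [14]. Under other sampling distributions it can diverge [2], and its fixed point can be arbitrarily inaccurate [7], even with regularization [9]. One remedy is to reweight states toward a discounted occupancy distribution [13, 6, 15], which requires knowing or estimating that distribution. Kolter [7] proposed a less demanding remedy. He described a convex set of acceptable distributions by a linear matrix inequality (LMI) whose size depends only on the number of features, and his TD-DO method projects the sampling distribution onto this set. Roderick et al. [11] built POP-QL on the same constraint, with the arguments of the KL divergence exchanged.

The guarantees in [7, 11] apply to any distribution in the set, and they depend on how far that distribution is from stationary. They do not control where the projection lands. The problem-dependent bounds of [16, 1] likewise take the weighting as given. It is natural to hope that projecting a nearly stationary distribution is harmless. There is reason for doubt from statistics, where weights fitted to moment constraints by minimizing a divergence can be extreme [5, 12]. To our knowledge, however, neither an upper nor a lower bound was known for the error of these TD methods in terms of their input distribution.

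In this paper we give both, for the infinite-sample problem. A three-state example shows that TD-DO can have constant error while the error of ordinary TD tends to zero. Our main theorem then determines, for nearly stationary sampling and a fixed discount, the worst-case error of projection in any differentiable, strictly convex $f$-divergence. It also covers small relaxations of the LMI. Finally, we identify exactly the $L_p$ norms in which TD-DO retains a guarantee in this regime. We also show that limiting the weights on both sides restores a bound of the on-policy type, while limiting them on one side does not.

## 2 Preliminaries and Background

Let $P$ be the transition matrix of a finite irreducible Markov chain with stationary distribution $\mu$. Given rewards $R$ and a discount $\gamma\in(0,1)$, the value function solves $V=R+\gamma PV$. The feature matrix $\Phi$ has full column rank, and $\mathcal F$ denotes its column space. For a distribution $d$ we write $D=\mathrm{diag}(d)$ and $\langle x,y\rangle_d=x^TDy$, with associated norm $\|\cdot\|_d$ and orthogonal projection $\Pi_d$ onto $\mathcal F$. A TD fixed point is a function $V_d\in\mathcal F$ such that

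$$\langle g,\;R+\gamma PV_d-V_d\rangle_d=0\qquad\text{for all } g\in\mathcal F. \tag{1}$$

States are sampled from a distribution $\nu$ with full support. For $V\notin\mathcal F$, the *approximation factor* of a reweighting $d$ is

$$\alpha(d)=\frac{\|V_d-V\|_\nu}{\|\Pi_\nu V-V\|_\nu},$$

and we set $\alpha(d)=\infty$ if (1) has no unique solution.

Let $\eta\ge0$ be a *slack* and put $\beta=1+\eta$. We always assume $\gamma\beta<1$. Define $\mathcal D_\eta$ as the convex set of distributions satisfying

$$\begin{bmatrix}\beta\,\Phi^TD\Phi&\Phi^TDP\Phi\\ \Phi^TP^TD\Phi&\beta\,\Phi^TD\Phi\end{bmatrix}\succeq0. \tag{2}$$

Equivalently, $|\langle g,Pg'\rangle_d|\le\beta\|g\|_d\|g'\|_d$ for all $g,g'\in\mathcal F$. The set used in [7, 11] is $\mathcal D_0$.

Let $f$ be differentiable and strictly convex on $(0,\infty)$, with $f(1)=f'(1)=0$. Write $\psi=f'$, and extend $f$ and $\psi$ to $0$ by their limits. The *projection* of $\nu$ is the unique solution of

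$$\min_{d\in\mathcal D_\eta}\ \sum_s\nu_s f(h_s),\qquad h_s=d_s/\nu_s. \tag{3}$$

We call the $h_s$ *weights*. TD-DO uses $f(h)=h-1-\log h$, and POP-QL uses $f(h)=h\log h-h+1$. We study (3) with the exact $P$ and $\nu$.

### 2.1 Error bounds after reweighting

For positive $d$, let $\kappa(d)^2=\max_s(d_s/\mu_s)\big/\min_s(d_s/\mu_s)$. The known guarantee is the following.

**Theorem 1.** *(Kolter [7], Theorem 2) If $d\in\mathcal D_0$ is positive, then*

$$\|V_d-V\|_d\le\frac{1+\gamma\kappa(d)}{1-\gamma}\,\|\Pi_dV-V\|_d .$$

Since $P$ is non-expansive in $\|\cdot\|_\mu$, we have $\|Px\|_\nu\le\kappa(\nu)\|x\|_\nu$. So when $\gamma\kappa(\nu)<1$, the contraction argument of [14] already applies to ordinary TD and gives

$$\alpha(\nu)\le\frac1{1-\gamma\kappa(\nu)}. \tag{4}$$

We will use a variant of Theorem 1 that measures error under $\nu$.

**Lemma 1.** *Let $d\in\mathcal D_\eta$ be positive, with weights $h$. Then $V_d$ is unique. For every $g\in\mathcal F$, with $e=V-g$,*

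$$\|V_d-g\|_d\le\frac{\|e-\gamma Pe\|_d}{1-\gamma\beta},\qquad\text{and hence}\qquad \alpha(d)\le1+\frac{1+\gamma\kappa(\nu)}{1-\gamma\beta}\sqrt{\frac{\max h}{\min h}}. \tag{5}$$

*Proof.* By (2), $\langle x,x-\gamma Px\rangle_d\ge(1-\gamma\beta)\|x\|_d^2$ on $\mathcal F$, so (1) has a unique solution. For $x=V_d-g$, equation (1) gives $\langle x,x-\gamma Px\rangle_d=\langle x,e-\gamma Pe\rangle_d$, and Cauchy–Schwarz yields the first bound. For the second, take $g=\Pi_\nu V$ and convert both $d$-norms to $\nu$-norms. $\square$

We also need a supply of feasible points. The next lemma is a version of the fact that discounted occupancies make $P$ nearly non-expansive [6].

**Lemma 2.** *We have $\mu\in\mathcal D_\eta$. If $\eta>0$, then for each state $s$ there is a vector $\rho\ge0$, with total mass $|\rho|$, such that*

$$\rho/|\rho|\in\mathcal D_\eta,\qquad\rho_s=1,\qquad\rho\le\mu/\mu_s,\qquad|\rho|\le(1-\beta^{-2})^{-1}.$$

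*Proof.* If $P^T\rho\le\beta^2\rho$, then Jensen's inequality gives $\|Pg\|_\rho\le\beta\|g\|_\rho$, so $\rho$ satisfies (2). This covers $\mu$.

Now start the chain at $s$, let $T\ge1$ be its first return time, and put $\rho_x=\sum_{t\ge0}\beta^{-2t}\Pr[s_t=x,\ t<T]$. Then $\beta^{-2}(P^T\rho)_x$ equals $\rho_x$ for $x\ne s$, and it equals $\mathbf E\,\beta^{-2T}\le1=\rho_s$ for $x=s$. The bound on $|\rho|$ is a geometric sum. Finally, the expected number of visits to $x$ before time $T$ is $\mu_x/\mu_s$ [10, Section 1.7]. $\square$

If $\psi(0)=-\infty$, the solution of (3) is positive, since otherwise a small step toward $\mu$ would improve it. Thus $\psi(h_s)$ is always finite, and the usual first-order condition (compare [4]) reads

$$\sum_s(\rho_s-d_s)\,\psi(h_s)\ge0\qquad\text{for all }\rho\in\mathcal D_\eta. \tag{6}$$

## 3 A nearly on-policy counterexample

We begin with a case in which the TD-DO projection can be written down exactly.

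**Example 1.** *For every $\gamma\in(0,1)$ and $\delta>0$ there is $c>0$ with the following property. For every $\epsilon\in(0,1/2]$ there is a three-state chain, with two features and rewards bounded by one and with $|\nu_s/\mu_s-1|\le\delta$ for all $s$, whose TD-DO projection $d$ onto $\mathcal D_0$ satisfies*

$$\|V_\nu-V\|_\nu\le\sqrt\epsilon\qquad\text{and}\qquad\|V_d-V\|_\nu\ge c.$$

*Proof.* For a small $\sigma>0$, take the features $1$ and $g=(-\sigma,\ \sigma,\ 1-\epsilon)$ and the rewards $R=(0,0,1)$. Define distributions $d$ and $\mu$ by

$$d_3=\sigma^2,\quad d_1-d_2=(1-\epsilon)\sigma,\qquad\mu_3=\epsilon\sigma^2,\quad\mu_1-\mu_2=\epsilon(1-\epsilon)\sigma .$$

Then $d^Tg=\mu^Tg=0$. Let $P=1\mu^T$ and $\nu_s=d_s(1-g_s)$. This $\nu$ is a distribution, $\nu_3=\mu_3$, and $\nu_s/\mu_s=1+O(\sigma)$ uniformly in $\epsilon$.

Since $P(w+g)=w$ for constant $w$, a distribution $\rho$ lies in $\mathcal D_0$ exactly when $w^2\le\|w+g\|_\rho^2$ for all $w$. This means $\rho^Tg=0$. For such $\rho$ we have $\sum_s\nu_s\rho_s/d_s=1$, so $\sum_s\nu_s\log(\rho_s/d_s)\le0$ by Jensen's inequality. Hence $d$ is the projection.

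Testing (1) against the constant feature gives $\mu^TV_d=\sigma^2/(1-\gamma)$, whereas $\mu^TV=\epsilon\sigma^2/(1-\gamma)$. This proves the second claim. For the first, $V-R$ is constant, so $\|\Pi_\nu V-V\|_\nu\le\|R\|_\nu=\sigma\sqrt\epsilon$. Apply (4), with $\sigma$ small enough that $\sigma\le1-\gamma\kappa(\nu)$. $\square$

The constraint is violated only slightly, and the violation comes from the two common states. But the cheapest repair in KL divergence multiplies the probability of the rare state by $1/\epsilon$. As a result, TD-DO overestimates the average value by the same factor. Theorem 1 remains true here, but $\kappa(d)$ is unbounded although $\kappa(\nu)$ is close to one.

## 4 A characterization of the worst-case error

One might try to avoid Example 1 by changing the divergence or by relaxing the LMI. In this section we determine how much either change can achieve.

The answer depends on $f$ through two functions of $y\ge0$:

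- $U(y)$ is the solution $u\ge1$ of $u\psi(u)=y$.
- $L(y)$ is the solution $u\in(0,1]$ of $\psi(u)=-y$, or $0$ if there is none.

The function $U$ increases to infinity and satisfies $U(Cy)\le CU(y)$ for $C\ge1$. The function $L$ is nonincreasing and tends to zero.

Let $\mathcal A(N)$ be the supremum of $\alpha(d)$, where $d$ solves (3), over all chains, features, rewards and sampling distributions such that

$$|\nu_s/\mu_s-1|\le\delta\quad\text{and}\quad\nu_s\ge1/N\qquad\text{for all }s. \tag{7}$$

**Theorem 2.** *Let $0<\delta\le1/2$. There are positive constants $c,C,N_0$, depending only on $f$ and $\delta$, such that for all $N\ge N_0$, all $0\le\eta\le\delta^2/32$ and all $\gamma<1/\beta$,*

$$c\,\sqrt{\frac{U(N)}{L\big(cN/U(\eta N)\big)}}\;\le\;\mathcal A(N)\;\le\;\frac{C}{1-\gamma\beta}\sqrt{\frac{U(N)}{L\big(CN/U(\eta N)\big)}}, \tag{8}$$

*where division by zero gives $\infty$. The lower bound uses twelve states and two features. On these instances $\Pi_\nu V$ is a fixed point of ordinary TD, and it is the only one when $\gamma\kappa(\nu)<1$.*

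Since $U(N)\to\infty$, no divergence in this class has a bounded approximation factor. Some limit on the slack is needed, because a large slack makes $\nu$ itself feasible. When $\gamma\ge(1+\delta^2/32)^{-1}$, however, the theorem covers every slack with $\gamma\beta<1$.

The table evaluates (8) for large $N$. Its implicit constants may depend on $\delta$ and $1-\gamma\beta$.

| Projection | $U(y)$ | $L(y)$ | $\mathcal A(N)$, $\eta=0$ | $\mathcal A(N)$, fixed $\eta>0$ |
|---|---|---|---|---|
| TD-DO | $1+y$ | $\frac1{1+y}$ | $\Theta(N)$ | $\Theta(\sqrt{N/\eta})$ |
| POP-QL | $\Theta\big(\frac{1+y}{\log(2+y)}\big)$ | $e^{-y}$ | $e^{\Theta(N)}$ | $N^{\Theta(1/\eta)}$ |
| $f=\frac12(h-1)^2$ | $\Theta(\sqrt{1+y})$ | $(1-y)_+$ | $\infty$ | $\infty$ |

Thus the direction of the KL divergence, which was reversed in [11] partly for computational reasons, separates polynomial from exponential worst-case error. The bounds place no restriction on the range of the feature values, and the exponential lower bound uses a feature of exponentially large range.

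### 4.1 The upper bound

By (5), it suffices to bound the largest and smallest weights. Put $m_s=\mu_s/\nu_s\in[1/2,2]$. Taking $\rho=\mu$ in (6) gives

$$\sum_s\nu_s(h_s-m_s)\psi(h_s)\le0.$$

For $h\notin[1/4,4]$ we have $(h-m_s)\psi(h)\ge\frac18(1+h)|\psi(h)|$. On $[1/4,4]$ both sides are bounded in absolute value by a constant depending on $f$. Therefore, for some $C_1=C_1(f)\ge1$,

$$\sum_s\nu_s(1+h_s)\,|\psi(h_s)|\le C_1. \tag{9}$$

Since $\nu_s\ge1/N$, every state satisfies

$$h_s\le U(C_1N)\le C_1U(N)\qquad\text{and}\qquad-\psi(h_s)\le C_1N.$$

It remains to show that $-\psi(h_s)\le CN/u$, where $u=U(\eta N)$. If $\eta N\le1$, then $u\le U(1)$, and the last display already gives this.

Suppose $\eta N>1$, and take $\rho$ from Lemma 2. It satisfies $|\rho|\le2/\eta$ and $\rho\le4N\nu$. By (6) and (9),

$$\sum_x\rho_x\psi(h_x)\ \ge\ |\rho|\sum_xd_x\psi(h_x)\ \ge\ -2C_1/\eta .$$

Isolate the term $x=s$, and split the others according to whether $h_x\le u$. This gives

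$$-\psi(h_s)\ \le\ \frac{2C_1+2\psi(u)}{\eta}+4N\sum_{x:\,h_x>u}\nu_x\psi(h_x)\ \le\ \frac{2C_1+2\psi(u)}{\eta}+\frac{4C_1N}{u},$$

where the last step uses (9) again. Now $\psi(u)/\eta=N/u$, and $\psi(u)\ge\psi(U(1))>0$. So the right side is at most $CN/u$.

Hence $\min h\ge L(CN/U(\eta N))$. If this is zero there is nothing to prove. Otherwise $d$ is positive, and (5) applies with $\kappa(\nu)\le2$. $\square$

### 4.2 The lower bound

We first show that uneven weights can be turned into approximation error by one extra feature, which leaves the projection unchanged.

**Lemma 3.** *Consider a chain with a single feature $\phi$ and projection $d$, where $\|\phi\|_d>0$. Let $s\ne s'$ be states with $d_s>0$. Split each state into two equally likely copies. There are then a second feature and a reward function such that:*

1. *$V$ equals $\pm1$ on the copies of $s$ and vanishes elsewhere.*
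2. *After projection, $|V_d-V|=\frac12\sqrt{d_s/d_{s'}}$ on both copies of $s'$. If $d_{s'}=0$, this error can be made arbitrarily large.*
3. *$\Pi_\nu V$ is a TD fixed point for $\nu$.*

*Proof.* Label the copies $(x,\pm)$. Let $x$ move as before, redraw the sign uniformly at each step, and give each copy the sampling probability $\nu_x/2$. Then $P$ acts as before on functions that are even in the sign, and it annihilates odd functions.

Let the second feature $v$ equal $\pm1$ at $(s,\pm)$, $\pm B$ at $(s',\pm)$, and zero elsewhere. Let $R$ equal $\pm1$ at $(s,\pm)$ and zero elsewhere. Since $R$ is odd, $V=R$.

Flipping all signs preserves the program (3), so its unique solution is symmetric. Under a symmetric distribution, $v$ is orthogonal to both $\phi$ and $P\phi$, and $Pv=0$. So (2) reduces to the constraint for $\phi$ alone, and the new projection is $d$ split evenly between the copies.

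For $V_d=w_1\phi+w_2v$, equation (1) becomes

$$w_1\big(\|\phi\|_d^2-\gamma\langle\phi,P\phi\rangle_d\big)=0,\qquad w_2=\frac{d_s}{d_s+B^2d_{s'}} .$$

The coefficient of $w_1$ is positive by (2), so $w_1=0$. Taking $B=\sqrt{d_s/d_{s'}}$ gives $w_2=1/2$. If $d_{s'}=0$, then $w_2=1$ for every $B$. Finally, the same equations with $\nu$ in place of $d$ are solved by $\Pi_\nu V$. $\square$

We now build a six-state chain whose weights are as uneven as Section 4.1 allows. Two common states violate the constraint slightly. A rare state $a$ absorbs the repair, and a rare state $b$ is suppressed as a side effect.

**Constants.** Put

$$r=\delta/4,\qquad Y=\tfrac12\min\{\psi(U(1)),\ \psi(2),\ -\psi(1/2)\}.$$

Thus $\eta\le r^2/2$, and $\psi^{-1}$ maps $[-2Y,2Y]$ into $[1/2,2]$. Make the following choices in order.

- Choose $\pi\in(0,1/16]$ so small that $f(h)\le4\pi\max_{[1/2,2]}f$ implies $|\psi(h)|\le Y$.
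- Choose $\tau\in(0,1]$ with $2\tau^2\le Y$, so small that $|y|\le Y$ and $|y'-y|\le2\tau^2$ imply $|\psi^{-1}(y')-\psi^{-1}(y)|\le r^2/2$.
- Set $c_0=\pi\tau^2r^2/7$ and $N_0=1/c_0$.

For $N\ge N_0$, define

$$\theta=\max\{\eta,16/N\},\qquad u_a=U(c_0N),\qquad u_\ell=U(\theta N),\qquad M^2=\frac{c_0N}{u_\ell}=\frac{c_0\psi(u_\ell)}{\theta}.$$

Both $\psi(u_a)$ and $\psi(u_\ell)$ are at least $\psi(U(1))\ge2Y$.

**The chain.** There is a hub state $o$ with $\phi_o=0$, and five other states.

| State | $\mu$ | $\phi$ | Next state |
|---|---|---|---|
| $1$ | $\pi$ | $\tau(1-r)$ | $o$ with probability $r^2/2$, otherwise uniform on $\{1,2\}$ |
| $2$ | $\pi$ | $\tau(1+r)$ | as for state $1$ |
| $a$ | $2/N$ | $\sqrt{\psi(u_a)/\beta}$ | $o$ |
| $b$ | $2/N$ | $M/4$ | $\ell$ |
| $\ell$ | $2/(N\theta)$ | $M$ | $o$ with probability $\theta$, otherwise $\ell$ |

The hub has the remaining mass $\mu_o\ge1/2$. It moves to each of $1,2$ with probability $\pi r^2/(2\mu_o)$ and to each of $a,b$ with probability $2/(N\mu_o)$, and otherwise it stays put. The chain is irreducible and $\mu$ is stationary.

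Let $\nu$ agree with $\mu$, except that $\nu_1=(1+\delta)\pi$ and $\nu_2=(1-\delta)\pi$. Condition (7) holds even after the states are split in two.

**The constraint.** Since $\phi\ge0$, the LMI says that $\sum_sd_sG_s\ge0$, where $G_s=\phi_s(\beta\phi_s-(P\phi)_s)$. Directly,

$$G_o=0,\qquad G_a=\psi(u_a),\qquad G_b\le-M^2/8,\qquad 0<G_\ell=(\eta+\theta)M^2\le2c_0\psi(u_\ell).$$

With $\xi=\eta+r^2/2\le r^2$, the two common states have $G_{1,2}=\tau^2\big(\xi+\beta r^2\mp r(\beta+\xi)\big)$. Therefore

$$|G_1|,|G_2|\le\tau^2,\qquad\nu_1G_1+\nu_2G_2=2\pi\tau^2\big(\xi+\beta r^2-4r^2(\beta+\xi)\big)\le-4\pi\tau^2r^2. \tag{10}$$

**Step 1: the hub barely moves.** Since $\mu$ is feasible and $f\ge0$, we have $\nu_of(h_o)\le2\pi\max_{[1/2,2]}f$. By the choice of $\pi$, the number $y_0=\psi(h_o)$ satisfies $|y_0|\le Y$. In particular $1/2<h_o<2$.

The constraints are linear and $\mu$ is a positive feasible point, so the KKT conditions hold [3, Chapter 5]. They give $z\ge0$ such that

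$$h_s=\psi^{-1}(y_0+zG_s)\qquad\text{for all }s, \tag{11}$$

with the convention that $\psi^{-1}(y)=0$ for $y\le\psi(0)$.

**Step 2: the weight of $a$ is large.** Suppose that $h_a\le u_a$. Then $y_0+z\psi(u_a)\le\psi(u_a)$, so $z\le2$. By (11) and the choice of $\tau$, both $h_1$ and $h_2$ lie within $r^2/2$ of $h_o$. With (10), this gives

$$d_1G_1+d_2G_2\ \le\ -4\pi\tau^2r^2h_o+\pi\tau^2r^2\ \le\ -7c_0. \tag{12}$$

Also $y_0+zG_\ell\le(\frac12+4c_0)\psi(u_\ell)\le\psi(u_\ell)$, so $h_\ell\le u_\ell$. The remaining terms therefore satisfy

$$d_aG_a\le\frac2N u_a\psi(u_a)=2c_0,\qquad d_\ell G_\ell\le\frac{4c_0}{N\theta}u_\ell\psi(u_\ell)=4c_0,\qquad d_bG_b\le0.$$

Summing gives $\sum_sd_sG_s\le-c_0$, which contradicts feasibility. Hence

$$h_a>u_a\ge c_0U(N). \tag{13}$$

**Step 3: the weight of $b$ is small.** From (13) we get $y_0+z\psi(u_a)>\psi(u_a)$, so $z\ge1/2$. Thus $y_0+zG_b\le Y-M^2/16$.

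If $M^2\ge32Y$, it follows that $h_b\le L(M^2/32)$. Otherwise $L(M^2/32)\ge1/2$, while $h_b\le h_o\le2$. Since $u_\ell\le U(16)\,U(\eta N)$, in both cases

$$h_b\le4L(M^2/32)\le4L\big(cN/U(\eta N)\big). \tag{14}$$

Now apply Lemma 3 with $(s,s')=(a,b)$. Because $\nu_a=\nu_b=2/N$,

$$\|V_d-V\|_\nu\ge\tfrac12\sqrt{h_a/h_b}\,\sqrt{2/N},\qquad\|\Pi_\nu V-V\|_\nu\le\|V\|_\nu=\sqrt{2/N}.$$

If $h_b=0$, the error can instead be made arbitrarily large. The lower bound in (8) follows from (13) and (14). The claim about ordinary TD follows from part 3 of Lemma 3 and the contraction behind (4). $\square$

## 5 Guarantees that survive projection

Theorem 2 rules out an $L_2$ bound of the on-policy type. The divergence chosen in [7] does support weaker bounds, and these need no assumption that $\nu$ is close to $\mu$. Write $\|x\|_p=(\sum_s\nu_s|x_s|^p)^{1/p}$, with the maximum norm for $p=\infty$, and let $\epsilon_q=\min_{g\in\mathcal F}\|g-V\|_q$.

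**Theorem 3.** *Let $d$ be the TD-DO projection of any $\nu$ with full support.*

*(a) If $\eta=0$, then*
$$\sum_s\sqrt{\mu_s\nu_s}\;|V_d(s)-V(s)|\le\frac{2\epsilon_\infty}{1-\gamma}.$$

*(b) If $\eta>0$, then $d\ge(1-\beta^{-2})\nu$, and*
$$\|V_d-V\|_2\le\Big(1+\frac{2}{(1-\gamma\beta)\sqrt{1-\beta^{-2}}}\Big)\epsilon_\infty .$$
*For $\beta=\gamma^{-1/2}$ the right side is at most $5(1-\gamma)^{-3/2}\epsilon_\infty$.*

*(c) Fix $0<\delta\le1/2$, $0\le\eta\le\delta^2/32$, $\gamma<1/\beta$ and $p,q\in[1,\infty]$. A bound $\|V_d-V\|_p\le C\epsilon_q$ holds uniformly over all instances with $|\nu/\mu-1|\le\delta$ if and only if $q=\infty$ and either $p=1$, or $\eta>0$ and $p\le2$.*

Part (b) says that relaxing the LMI creates a lower limit on the weights, although the program does not impose one. Exact occupancy weights give a better power of $1-\gamma$ [6], but the program here uses the chain only through $P\Phi$. For the POP-QL projection with $\eta=0$, no pair $(p,q)$ works: the instances of Section 4.2 have $\|V\|_\infty=1$ and error $e^{\Omega(N)}$ on a set of probability $2/N$.

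*Proof.* Here $\psi(h)=1-1/h$, so (6) becomes the standard inequality for reverse information projections [8]:

$$\sum_s\rho_s\nu_s/d_s\le1\qquad\text{for all }\rho\in\mathcal D_\eta. \tag{15}$$

Let $g$ attain $\epsilon_\infty$ and put $x=V_d-g$. Lemma 1 gives $\|x\|_d\le(1+\gamma)\epsilon_\infty/(1-\gamma\beta)$.

For (a), Cauchy–Schwarz and (15) with $\rho=\mu$ give $\sum_s\sqrt{\mu_s\nu_s}\,|x_s|\le\|x\|_d$. The difference $g-V$ contributes at most a further $\epsilon_\infty$.

For (b), apply (15) to the normalized vector of Lemma 2 and keep only the term at $s$. This gives $\nu_s/d_s\le|\rho|\le(1-\beta^{-2})^{-1}$, and the error bound follows by converting $\|x\|_d$ to $\|x\|_\nu$. The special case uses $1-\sqrt\gamma\ge(1-\gamma)/2$.

In (c), sufficiency follows from (a) and (b). For necessity, take the chain of Section 4.2 and let $N\to\infty$. Since $U(N)=1+N$, inequality (13) gives $d_a\ge2c_0$. Lemma 3 with $(s,s')=(a,o)$ then produces error at least $\sqrt{c_0/2}$ on a set of probability at least $1/2$, while $\epsilon_q\le(2/N)^{1/q}$. This forces $q=\infty$. With $(s,s')=(a,b)$ we have $\epsilon_\infty\le1$, while (13) and (14) give

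$$\|V_d-V\|_p\ge c\,N^{1-1/p}\big/\sqrt{1+\eta N}.$$

This forces $p=1$ when $\eta=0$, and $p\le2$ when $\eta>0$. $\square$

### 5.1 Limiting the weights

To recover an $L_2$ bound we can control the range of the weights directly, as is done in survey calibration [5].

**Theorem 4.** *(a) Let $\nu$ have full support. Let $d$ be the normalized solution of the semidefinite program that minimizes $\omega$ subject to $\nu\le d\le\omega\nu$ and (2) with $\eta=0$. Then*

$$\alpha(d)\le1+\frac{\kappa(\nu)\,(1+\gamma\kappa(\nu))}{1-\gamma}.$$

*(b) Let $f,\delta,\eta,\gamma$ be as in Theorem 2. Add to (3) either a floor $h\ge\underline h$ with $\underline h\le1/2$, or a cap $h\le\bar h$ with $\bar h\ge2$, but not both. Then the approximation factor is still unbounded over instances with two features and $|\nu/\mu-1|\le\delta$.*

*Proof.* For (a), a multiple of $\mu$ is feasible with $\omega=\kappa(\nu)^2$. Now apply (5).

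For (b), use the chain of Section 4.2. The distribution $\mu$ is still feasible, so Step 1 holds, with the right side of (11) clipped at the floor or the cap. Lemma 3 also holds, because the added constraint is symmetric in the sign. Whenever $z\le2$, the clipping is inactive at states $1$ and $2$, and so (12) holds.

With a floor, Step 2 is unchanged. Thus $h_a\ge c_0U(N)\to\infty$, while $h_b\le h_o\le2$.

With a cap, redefine $M^2=c_0N/\bar h$ and take $N$ large enough that $u_a\ge\bar h$. The cap alone now gives $d_aG_a\le2c_0$ and $d_\ell G_\ell\le4c_0$. So (12) would contradict feasibility, and therefore $z>2$. It follows that $h_b\le\psi^{-1}(Y-M^2/4)\to0$, while $h_a\ge h_o\ge1/2$.

In both cases $h_a/h_b\to\infty$, and Lemma 3 completes the proof. $\square$

## 6 Conclusion

Membership in Kolter's convex set is only part of an error guarantee for off-policy TD. The rule that chooses a member matters as well. For nearly stationary sampling, we have given matching bounds on the cost of choosing by a differentiable, strictly convex $f$-divergence. That cost is always unbounded in $L_2$, and it is far smaller for the KL direction of TD-DO than for its reverse. Minimizing the range of the weights removes the problem at the price of a different semidefinite program.

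These are worst-case statements about exact projections. They do not conflict with the empirical gains reported in [7, 11], and they do not cover the sampled, clustered or low-rank implementations used there. Our two bounds also differ by the factor $1/(1-\gamma\beta)$, so the sharp dependence on the discount remains open.
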